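\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsf{COMB-SEARCH}}
\newcommand{\HRule}{\par\vspace{0.05in}\hrule\vspace{0.05in}}

\begin{document}

\title{Nearly Full Throughput with Linear Backlog and Constant Work per Radio in Planar Frequency-agile Networks with Many Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency-agile node can tune each of its radios to any of a large number of bands, and both its interference range and its data rates depend on the band. The low-complexity distributed schedulers known for such networks guarantee only a constant fraction of the capacity region. We show that the loss can be made arbitrarily small when the bands are many and follow the path-loss law. In our model the nodes lie in the plane, and the spectrum has bounded span and consists of contiguous fragments of a fixed minimum width. Ranges decay as a power of frequency, rates are bounded and vary smoothly within a fragment, and single-hop arrivals are independent with bounded burstiness. Nodes know their positions and share a slot clock and a random source. For every $\epsilon>0$ and every number of bands above a threshold polynomial in $1/\epsilon$, our scheduler {\em (i) supports a fraction $1-\epsilon$ of the capacity region} without knowing the arrival rates, {\em (ii) keeps the average backlog linear} in the number of communicating pairs and their total arrival rate, over every time horizon from an empty start, and {\em (iii) uses a constant amount of work per radio per slot}, with no dedicated control radio and with control packets that may collide or be lost. The constants depend on $\epsilon$ and on the physical parameters, and they are very large. They do not depend on the size or density of the network, on the number of bands, or on the number of radios per node, which may be one.
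\end{abstract}

\section{Introduction}
\label{sec:intro}

Unlicensed spectrum now comes in fragments that lie far apart in frequency, and a single radio can be tuned across all of them. A MAC scheduler for such a network must decide in every slot which pairs of nodes communicate, over which of $M$ bands, and with which of the $K$ radios at each node. Chatterjee, Deb, Nagaraj and Srinivasan~\cite{source} identified two features that separate this problem from single-band scheduling:
\begin{enumerate}
\item There are many bands, and the radios tie their schedules together. Even if all nodes hear one another, choosing a heaviest schedule with $K=1$ and arbitrary rates contains three-dimensional matching. Cutting the network into small regions therefore does not make the problem small.
\item The bands are not interchangeable. A lower frequency reaches farther, so it has other rates and another interference graph.
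\end{enumerate}

{\bf Design goal:} The authors of~\cite{source} asked for a distributed scheduler with three properties. Its complexity should be independent of the network and of $M$ and $K$. Its total backlog should be $O(H)$, where $H$ is the number of communicating pairs. It should lose as little throughput as possible. The guarantee they give for their \textsf{MAXIMAL-GAIN} scheduler concedes something on each count. It needs $O(\log^2\Delta)$ control mini-slots per slot, where $\Delta$ is the maximum degree. Its backlog bound is $O(MH)$. Its guaranteed throughput is a constant fraction of capacity, which is $1/8$ on a chain. They regard some loss as unavoidable because of the hardness theorem of Shah, Tse and Tsitsiklis~\cite{stt}.

That theorem uses arbitrary interference graphs. We ask what happens under the isotropic, frequency-dependent propagation that motivates~\cite{source}. We find that, with enough bands, the first two goals can be met as posed while the throughput loss is as small as one likes. Both of the features listed above work in our favor.

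{\bf Our approach:} Suppose that every transmission is moved to a slightly higher frequency. Rates hardly change, but every interference range shrinks. The slack gained in this way makes links with nearly the same endpoints interchangeable. Since there are many bands, we can then divide them into sets of constant size, called {\em combs}, and send traffic to combs at random. Each comb sees a small but representative sample of the local traffic.

The combs remain coupled through the radios. We resolve this coupling by a local search on a random matching of the radios, guided by prices that the combs set. A constant number of steps serves all but a small weighted fraction of the demand. Finally, each pair asks for slightly more service than it has just received in arrivals, and failed requests are never repeated. The problem that the network has to solve thus stays sparse however long the queues become.

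\subsection{Our Contributions}

All results are for the model of Section~\ref{sec:setting}. It assumes nodes in the plane, contiguous fragments in a bounded span, ranges that strictly decrease with frequency, smooth bounded rates, and independent single-hop arrivals of bounded burstiness. It also assumes known positions, a slot clock and shared randomness.
\begin{enumerate}
\item {\em Throughput, backlog and complexity together:} If $M$ exceeds a threshold polynomial in $1/\epsilon$, the scheduler \alg{} supports every arrival rate vector $\lambda$ in $1-\epsilon$ times the capacity region. Its expected backlog, averaged over any horizon, is $O(H+\sum_h\lambda_h)$. This is $O(H)$ when the rates $\lambda_h$ are bounded. Each radio does $O(1)$ work per slot (Theorem~\ref{thm:main}). The comparison is with the capacity region of the same network, with the same ranges and radios. The linear dependence on $H$ cannot be improved (Remark~\ref{rem:lower}).
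\item {\em Full accounting of control traffic:} Control messages use the ordinary radios, bands and slots. They may collide, and each may be lost with probability up to $1/2$. Their cost is included in $\epsilon$. The guarantee extends to clocks with bounded offsets (Section~\ref{sec:ext}).
\end{enumerate}
The result is a scaling law. Our constants are far too large for deployment, and we make no claim about networks with few bands.

\section{Related Work}

Max-weight scheduling~\cite{te} and adaptive CSMA~\cite{jw,qcsma} attain the whole capacity region. The first solves an NP-hard problem in each slot, and the second can take exponentially long to mix. In single-band networks with restricted geometry, graph partitioning gives nearly full throughput with low delay~\cite{jungshah,shahshin}. The constants there depend on the growth of the interference graph, which is unbounded in our setting as the density or the number of bands increases. Variants of CSMA that keep many virtual schedules have low delay once they have converged~\cite{huanglin,lee}. Our bound includes the initial transient.

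For heterogeneous bands and several radios, Lin and Rasool~\cite{linrasool} give a distributed scheduler that attains a fraction $1/(\beta_{\max}+2)$ of capacity, where $\beta_{\max}$ is the interference degree. Their result and that of~\cite{source} are stated for more general interference graphs than ours. Among centralized algorithms, approximation schemes are known when the number of channels is bounded~\cite{cheng,wan}, and constant factors are known for geometric conflict graphs without that restriction~\cite{wan,ht}. The regime of many channels has also been studied for the downlink of one cell~\cite{ji}, which has a central scheduler and no spatial reuse. We know of no published scheduler for the present problem whose throughput approaches capacity with complexity independent of $M$ and of the density.

We use several known ideas. The randomly shifted grid comes from Hochbaum and Maass~\cite{hm}. Our frequency shift resembles linear grouping in bin packing~\cite{fl}. Random short augmentations for matchings were analyzed by Pettie and Sanders~\cite{ps}, and local algorithms for matchings in bounded-degree graphs appear in~\cite{no,emr}. The contraction argument for our local search follows the pattern of~\cite{ps,source}, with a concave objective in place of a linear one. Merging two matchings along short pieces is due to Arora, Frieze and Kaplan~\cite{afk} and was developed by Chekuri, Vondr\'ak and Zenklusen~\cite{cvz}. Rendezvous by pseudo-random band hopping is used in~\cite{ssch}.

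\section{Preliminaries}
\label{sec:setting}

\subsection{Network Model}

The nodes are finitely many points in the plane, placed arbitrarily. Each has $K\ge1$ half-duplex radios, and a radio uses one band per slot. There are $H$ {\em hops}. A hop is an ordered pair of distinct nodes, its tail and its head, with a queue at the tail. The model has five {\em physical parameters}: $\Phi>1$, $\eta>0$, $\gamma>0$, $\bar r\ge1$ and $\sigma>0$.

\subsubsection*{Spectrum and rates}
After a change of units, the spectrum lies in $[1,\Phi]$. It is a union of disjoint intervals, called {\em fragments}, of length at least $\eta$. The fragments are divided into $M$ bands of a common width $B$, with centers $f_1<\dots<f_M$. The range of band $j$ is
\[ R_j=f_j^{-\gamma}\in[\Phi^{-\gamma},1]. \]
If received power is proportional to $f^{-2}\,\mathrm{distance}^{-\alpha}$, then $\gamma=2/\alpha$.

Hop $h$ can carry $r_{h,j}$ packets per slot on band $j$, and packets are divisible. For each hop and each fragment, one of two cases holds. Either $r_{h,j}=0$ throughout the fragment, or for all bands $i\le j$ of the fragment the hop has length at most $R_j$ and
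\begin{equation}
\label{eq:rates}
1\le r_{h,j}\le\bar r,\qquad (f_i/f_j)^2\,r_{h,i}\le r_{h,j}\le r_{h,i}.
\end{equation}
Capped Shannon rates $\min\{\bar r,a\log(1+a'/f_j^2)\}$ satisfy the second condition by concavity. The gain $a'$ may depend arbitrarily on the hop and the fragment. Every hop can use at least one fragment, so it is within range on every band of the lowest fragment.

\subsubsection*{Interference model}
We use the secondary interference model of~\cite{source}.

\begin{definition}[Links and capacity region]
A link is a pair $(h,j)$ with $r_{h,j}>0$. Two links on the same band $j$ conflict if an endpoint of one is within distance $R_j$ of an endpoint of the other. A feasible schedule is a set of links with no conflicts and with at most $K$ links at each node. The capacity region $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the service vectors of feasible schedules.
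\end{definition}

A data transmission succeeds if both radios are tuned to its band and no conflicting transmission is attempted. The tail learns the outcome.

\subsubsection*{Traffic}
The arrivals $A_h(t)\ge0$ are independent over hops and slots, and identically distributed over slots. They have mean $\lambda_h$ and variance at most $\sigma^2\lambda_h$. Bernoulli and Poisson arrivals have $\sigma=1$. Queues start empty and are served in order of arrival. We write $q_h(t)$ for the queue length before the arrivals of slot $t$, and $Q_{tot}(t)=\sum_hq_h(t)$.

\subsubsection*{Control}
A node knows $\epsilon$, $K$, the physical parameters, the band plan, its own position, and the endpoints and rates of its own hops. Nodes share a slot clock and a public random source. A {\em word} holds an identifier or a real number. Arithmetic on words, reading a public random variable and drawing from a standard distribution each cost one operation.

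A control message holds $O(1)$ words and occupies one radio and one band for a whole slot. All nodes may send control messages in the lowest fragment. A message on band $j$ reaches the radios that listen on $j$ within distance $R_j$. Reception fails if another radio within distance $R_j$ of the sender or the listener transmits on $j$. Otherwise it fails independently with probability at most $1/2$. There is no collision detection.

\subsection{Scheduling Problem}

A {\em constant} is a number that depends only on $\epsilon$ and the physical parameters. We seek a scheduler that does not know $\lambda$ and has the following properties. They are the goals of~\cite{source}, with no dependence on the degree allowed in the first and with the strongest form of the third.

{\bf (P1.)} {\em Complexity:} The work per radio per slot is constant.

{\bf (P2.)} {\em Delay scaling:} The expected backlog is at most a constant times $H+\sum_h\lambda_h$.

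{\bf (P3.)} {\em Throughput:} Both hold for every $\lambda\in(1-\epsilon)\Lambda$.

\section{The \alg{} Scheduler}

\subsection{Intuition and Algorithm Overview}

Time is divided into frames of $T$ slots. In each frame the hops issue requests, each for $L=\theta T$ packets, where $\theta$ is small. A request takes a small share of a radio's time, so random fluctuations average out. A radio still sees only a constant number of requests on average, so the control cost of a frame does not grow with $T$.

{\bf Constants:} Let $c$ be sufficiently large in terms of $\Phi,\eta,\gamma,\bar r$. For $0<\beta\le1/2$ put $\len(\beta)=4\lceil\beta^{-1}\ln(2/\beta)\rceil$. Set
\begin{gather*}
\delta=\frac{\epsilon}{1000},\qquad n=\Big\lceil\frac c\delta\Big\rceil,\qquad s=\frac{\gamma\eta\,\Phi^{-\gamma-1}}{6n},\qquad \ell=\frac8\delta,\qquad N_0=\Big\lceil\frac{cn\ell^2}{s^4}\Big\rceil,\\
\theta=\frac{\delta^7}{24},\qquad D=\Big\lceil\frac{2\bar r}{\delta\theta}\Big\rceil,\qquad \kappa=\frac{\bar r^2}{4\delta\theta^2}.
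\end{gather*}
For an integer $m_0$, put $P_0=\lceil c\ell^2nm_0/(\delta\theta)\rceil$, $i_0=\lceil2\log_2P_0\rceil$ and $k_0=\len(\delta/(2i_0))$. Take the least $m_0$ such that
\begin{equation}
\label{eq:m0}
m_0\ge\frac{48\,\bar r\,k_0N_0^3}{\delta^3\theta}.
\end{equation}
The right side grows only polylogarithmically with $m_0$, so $m_0$ is polynomial in $1/\epsilon$. We assume that
\[ M\ge M_0:=2\Phi nm_0/\eta. \]
The frame length $T$ is a large constant that is chosen last.

{\bf Blocks and combs:} Since $B\le\Phi/M$, a fragment $F$ has $M_F\ge2nm_0$ bands. Starting from its low end, form $n$ {\em blocks} of $m_F=\lfloor M_F/n\rfloor$ consecutive bands. Fewer than $n\le m_F$ bands are left at the top, and
\begin{equation}
\label{eq:width}
\eta/(2n)\le m_FB\le\Phi/n.
\end{equation}
Blocks $3,\dots,n$ of each fragment are {\em data blocks}. For a data block $b$, let $m_b$ be its size, $R_b$ its largest range, and $r_{h,b}$ the smallest rate of hop $h$ in it.

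Let $G=\lfloor\min_Fm_F/m_0\rfloor$. We form $G$ disjoint {\em combs}, each with $m'_b=\lfloor m_b/G\rfloor$ bands from every data block $b$. Then
\begin{equation}
\label{eq:comb}
m'_b\ge m_0,\qquad M/G\le4\Phi nm_0/\eta.
\end{equation}
The {\em control band} of comb $g\in\{1,\dots,G\}$ is band $g$. It lies in the first block of the lowest fragment. Its range is therefore at least the length of every hop and the range of every data block.

{\bf Types:} Tile the plane by fixed squares of side $s$, called {\em pixels}. If $r_{h,b}>0$, the {\em type} of $(h,b)$ consists of $b$ and the pixels of the tail and the head. Two types of block $b$ conflict if a pixel of one is within distance $R_b$ of a pixel of the other. In particular, a type conflicts with itself. Hops whose types do not conflict can share any band of $b$.

Let $\cT_b$ be the convex hull of the indicator vectors of sets of types of block $b$ in which no two distinct members conflict. It is closed under decreasing coordinates toward zero, and it contains every nonnegative vector with sum at most one. For airtimes $x=(x_{h,b})$, the {\em load} $z^b_\tau(x)$ is the sum of $x_{h,b}$ over the hops for which $(h,b)$ has type $\tau$. We use the same notation when $x$ is indexed by requests.

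{\bf Requests and pools:} A {\em request} $e$ belongs to a hop and inherits its endpoints, its rates $r_{e,b}$ and a weight $w_e\ge0$. It has an identifier and three independent uniform {\em marks}: a radio at the tail, a radio at the head, and a comb. Two requests are {\em close} if they have the same comb $g$ and have endpoints within distance $R_g$ of each other. They are {\em in contact} if they are close or share a radio.

In each frame, public randomness chooses a uniformly shifted grid of {\em cells} of side $\ell$. A request is {\em inner} if its tail is more than distance $2$ from the boundary of its cell. The inner requests of a cell have at most $N_0$ possible types in all. A {\em pool} is a connected component of the inner requests under closeness. It lies in one cell and one comb.

We discard all requests that are not inner and all pools with more than $P_0$ requests. We then remove from the pools every request that has a radio with more than $D$ issued requests. The remaining requests are the edges of a multigraph $\Gamma$ on the radios, of maximum degree at most $D$. Write $W_P$ for the weight of pool $P$ and $W=\sum_PW_P$.

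{\bf Objective:} A {\em plan} for pool $P$ is a nonnegative vector $x=(x_{e,b})$, indexed by $e\in P$ and data blocks with $r_{e,b}>0$, such that
\begin{equation}
\label{eq:plan}
x_e:=\sum_bx_{e,b}\le1\quad\text{for all }e,\qquad z^b(x)\in(1-\delta)m'_b\cT_b\quad\text{for all }b.
\end{equation}
The plan would serve a fraction $\varphi_e(x)=\min\{1,\theta^{-1}\sum_br_{e,b}x_{e,b}\}$ of request $e$. Suppose that the two radios of $e$ are matched to each other for a fraction $y_e$ of the frame. We measure the value of $y$ by
\begin{equation}
\label{eq:obj}
\Psi(y)=\sum_P\ \max_{x\text{ a plan for }P}\Big[\sum_{e\in P}w_e\varphi_e(x)-\kappa W_P\sum_{e\in P}(x_e-y_e)^2\Big].
\end{equation}
A fixed rule that depends only on the pool and on $y$ in the pool selects a maximizer $x(y)$.

\HRule
\noindent{\bf Algorithm 1:} \alg, in frame $k+1$, for $k=0,1,\dots$
\HRule
\begin{enumerate}
\item {\em Weights.} Let $A_h[k]$ be the arrivals of hop $h$ in frame $k$, and let $N_h(k)=\sum_{i<k}A_h[i]$. The hop keeps a counter $V_h(k)$, with $V_h(0)=0$. Its weight is $w_h=kV_h(k)/N_h(k)$, or zero if $N_h(k)=0$.
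\item {\em Requests.} Hop $h$ issues a Poisson number of requests with mean $(1+\epsilon/2)A_h[k]/L$.
\item {\em Control phase.} In at most $\delta T$ slots, each radio collects a list of nearby requests (Section~\ref{sec:control}).
\item {\em Data phase.} In each remaining slot, each radio runs {\sf SEARCH}, {\sf MIX} and {\sf SEAT} (Section~\ref{sec:match}) on its list, with fresh public randomness. It transmits or listens as the outcome prescribes, using padding if the queue is empty.
\item {\em Update.} Let $Y_e$ be the service successfully given to request $e$, padding included, divided by $L$ and capped at one. Put $S_h[k]=L\sum_{e\text{ of }h}Y_e$ and
\[ V_h(k+1)=\big[V_h(k)+A_h[k]-S_h[k]\big]^+. \]
\end{enumerate}
\HRule

\subsection{Computing the Schedule of a Slot}
\label{sec:match}

In this subsection the requests and the grid are fixed, and the procedures are described as if all requests were known. Call a procedure {\em local} if its outcome at $e$ depends only on public randomness and on the requests within a constant distance of $e$ in the contact graph. Public coins are indexed by the slot, the place in the procedure where they are used, and the identifiers of the requests concerned. The construction of the pools and of $\Gamma$ is local. For a vector $a$ and an edge set $I$, write $a(I)=\sum_{e\in I}a_e$.

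\begin{lemma}[Cutting]
\label{lem:cut}
Let $I$ and $J$ be matchings. Delete from $I\triangle J$ each edge of $J\setminus I$ independently with probability $\beta$. Call the remaining components with at most $\len(\beta)$ edges pieces. Every edge of $I\triangle J$ lies in a piece with probability at least $1-2\beta$, and $I\triangle S$ is a matching for every piece $S$.
\end{lemma}

\begin{proof}
The components of $I\triangle J$ are alternating paths and cycles. If an edge survives in a component that is too long, then the next $\len(\beta)/2$ edges on one of its two sides all survive. Half of these belong to $J$. The probability of this is at most $2(1-\beta)^{\len(\beta)/4}\le\beta$, and the edge itself is deleted with probability at most $\beta$. No edge of $I$ is deleted, so a piece contains every edge of $I$ that meets one of its $J$-edges.
\end{proof}

The expression maximized in~(\ref{eq:obj}) is jointly concave in $(x,y)$, so $\Psi$ is a finite concave function on the whole space. Define the {\em price} of $e\in P$ at $y$ by $\pi_e=2\kappa W_P(x_e(y)-y_e)$. For all $y'$,
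\begin{equation}
\label{eq:smooth}
\langle\pi,y'-y\rangle-\kappa\sum_PW_P\sum_{e\in P}(y'_e-y_e)^2\ \le\ \Psi(y')-\Psi(y)\ \le\ \langle\pi,y'-y\rangle.
\end{equation}
The lower bound follows by using the plans $x(y)$ at $y'$. It forces every supergradient of $\Psi$ at $y$ to equal $\pi$, which gives the upper bound. If $0\le y\le1$, then $\|\pi\|_1\le2\kappa P_0W$.

Let $\beta=\delta/(16\kappa P_0)$. A {\em move} is a nonempty connected set of at most $\len(\beta)$ edges of $\Gamma$. Since degrees are bounded, a move shares a vertex with at most a constant number $\Delta_0$ of moves, itself included. Let $p=\delta/(8\kappa P_0\Delta_0^2)$.

\HRule
\noindent{\sf SEARCH:} Start from $I=\emptyset$ and repeat the following $\lceil(2/p)\ln(2/\delta)\rceil$ times.

{\em Step 1:} Let $y_e=\Pr(e\in I)$, over the coins of the earlier repetitions. Compute the prices $\pi$ at $y$.

{\em Step 2:} Propose each move independently with probability $p$.

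{\em Step 3:} Consider each proposed move $S$ that shares no vertex with another proposed move. Replace $I$ by $I\triangle S$ if this is a matching with a larger total price.
\HRule

The moves applied in Step~3 are vertex-disjoint, so they do not affect one another. Each repetition increases the radius of dependence of $I$ and $y$ by a constant. Hence {\sf SEARCH} is local, and $y$ can be computed locally by enumerating coin outcomes.

\begin{lemma}
\label{lem:search}
The marginal vector $y$ of the output of {\sf SEARCH} satisfies $\Psi(y)\ge\Psi(y^*)-\delta W$ for every $y^*$ in the matching polytope of $\Gamma$.
\end{lemma}

\begin{proof}
Consider one repetition, which takes the marginals from $y$ to $y'$. Call $S$ legal if $I\triangle S$ is a matching, and let its gain be $\pi(I\triangle S)-\pi(I)$. Let $J$ be an independent random matching with marginals $y^*$. The pieces of Lemma~\ref{lem:cut} are distinct legal moves. Given $I$ and $J$, their expected total gain is at least $\pi(J)-\pi(I)-2\beta\|\pi\|_1$. The sum of the positive gains of all legal moves is at least as large.

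A move is proposed with no competitor with probability at least $p(1-p\Delta_0)\ge p/2$. By the upper bound in~(\ref{eq:smooth}),
\[ \langle\pi,y'-y\rangle\ge\frac p2\big(\langle\pi,y^*-y\rangle-2\beta\|\pi\|_1\big)\ge\frac p2\big(\Psi(y^*)-\Psi(y)-\delta W/4\big). \]
Also $|y'_e-y_e|\le p\Delta_0$, so the quadratic term in~(\ref{eq:smooth}) is at most $\kappa P_0p^2\Delta_0^2W=p\delta W/8$. Therefore
\[ \Psi(y^*)-\Psi(y')-\delta W/2\le(1-p/2)\big(\Psi(y^*)-\Psi(y)-\delta W/2\big). \]
Since $\Psi(0)\ge0$ and $\Psi(y^*)\le W$, the lemma follows by iteration.
\end{proof}

From now on $y$ denotes these final marginals, and $x=x(y)$. The matching is right on average, but many requests of one pool might be active together. The next procedure removes such correlations.

\HRule
\noindent{\sf MIX:} Take $2^{i_0}$ independent outputs of {\sf SEARCH} and merge them in pairs, in $i_0$ rounds, to obtain one matching $\tilde I$. To merge $I$ and $J$, keep $I\cap J$ and cut $I\triangle J$ as in Lemma~\ref{lem:cut}, with deletion probability $\delta/(2i_0)$. From each piece keep either its $I$-edges or its $J$-edges, according to an independent fair coin.
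\HRule

\begin{lemma}
\label{lem:mix}
We have $(1-\delta)y_e\le\Pr(e\in\tilde I)\le y_e$. For each pool $P$ and each $a\in[0,1]^P$ there is a random variable $U\ge a(\tilde I)$ with
\[ \Ex U=\langle a,y\rangle,\qquad \Var U\le1+k_0\langle a,y\rangle. \]
\end{lemma}

\begin{proof}
The pieces are vertex-disjoint from one another and from $I\cap J$, so each merge gives a matching. By Lemma~\ref{lem:cut}, a round multiplies each marginal by a factor between $1-\delta/i_0$ and $1$.

Before the first round take $U=a(I)$, whose variance is at most $P_0^2$. Suppose that $I$ and $J$, with independent variables $U_I$ and $U_J$, are merged into $I'$. Let $X$ be $a(I')$ minus its mean given everything except the fair coins of this merge, and set $U'=(U_I+U_J)/2+X$. That conditional mean is at most $(a(I)+a(J))/2$, so $U'\ge a(I')$. Also $\Ex U'=\langle a,y\rangle$, and $X$ is uncorrelated with $U_I+U_J$. The conditional variance of $X$ is at most
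\[ \sum_{\text{pieces }S}\frac{a(S)^2}4\le\frac{k_0}4\big(a(I)+a(J)\big). \]
Thus $\Var U'\le\frac12\Var U_I+\frac12k_0\langle a,y\rangle$. After $i_0$ rounds the variance is at most $2^{-i_0}P_0^2+k_0\langle a,y\rangle$.
\end{proof}

\HRule
\noindent{\sf SEAT:} Each pool does the following with the bands of its comb.

{\em Step 1:} For each data block $b$, write $z^b(x)$ as a combination of at most $N_0+1$ conflict-free sets of types, with nonnegative coefficients that sum to $(1-\delta)m'_b$. This is possible by~(\ref{eq:plan}) and Carath\'eodory's theorem. Round each coefficient up and give the set that many bands of $b$. Give each type of block $b$ in the pool another $\lfloor\delta m'_b/(2N_0)\rfloor$ bands to itself. A type has one {\em seat} on each band given to it, alone or as part of a set.

{\em Step 2:} Each $e\in\tilde I$ independently chooses block $b$ with probability $x_{e,b}/\max\{x_e,y_e\}$. With the remaining probability it stays idle.

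{\em Step 3:} If some type is chosen by more requests than it has seats, the pool stays idle. Otherwise the requests take distinct seats of their types and transmit at the rates $r_{e,b}$.
\HRule

\begin{lemma}
\label{lem:seat}
The resulting schedule is feasible. Each pool runs out of seats with probability at most $\delta\theta/\bar r$.
\end{lemma}

\begin{proof}
By~(\ref{eq:m0}), Step~1 uses at most $(1-\delta)m'_b+N_0+1+\delta m'_b/2\le m'_b$ bands of block $b$. It gives type $\tau$ at least $z^b_\tau(x)+\delta m'_b/(4N_0)$ seats. No radio is used twice, because $\tilde I$ is a matching. Two requests on one band have the same comb. If they are in the same pool, their types do not conflict. If they are in different pools, they are not close and so are out of range.

Let $Z$ be the number of requests of the pool that choose a type $\tau$ of block $b$. Let $a_e$ be the probability that $e$ chooses $\tau$ when $e\in\tilde I$, with $a_e=0$ if $y_e=0$. Then $\langle a,y\rangle\le z^b_\tau(x)\le m'_b$. With $U$ from Lemma~\ref{lem:mix},
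\[ Z\le U+\big(Z-a(\tilde I)\big). \]
The two terms are uncorrelated. Their sum has mean $\langle a,y\rangle$ and variance at most $1+(k_0+1)m'_b\le3k_0m'_b$. Chebyshev's inequality and a union bound over the types give probability at most $48k_0N_0^3/(\delta^2m_0)$. By~(\ref{eq:m0}), this is at most $\delta\theta/\bar r$.
\end{proof}

The three procedures together are local. Let the constant $\rho\ge1$ be their radius of dependence.

\subsection{The Control Phase}
\label{sec:control}

A request is described by a constant number of messages. Each radio keeps a list of the requests whose complete description it has, starting with those for which it is the tail radio. A radio whose list grows beyond $d$ entries is silent for the rest of the frame. The control phase has $2\rho+1$ stages of equal constant length. The constant $d$ and this length are fixed in Lemma~\ref{lem:control}.

{\em Stage 0:} In each slot, public randomness assigns every radio an independent uniform control band. A radio that is the tail radio of some request transmits with probability $1/(4d)$. It sends a random message about a random one of these requests, on the band assigned to the head radio. Every other radio listens on its own band and keeps only the messages addressed to it.

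{\em Stages $1,\dots,2\rho$:} In each slot, a radio picks a random request on its list of which it is the tail or head radio, and tunes to the control band of that request's comb. With probability $1/(4d)$ it sends a random message about the list it held at the start of the stage. Otherwise it listens.

All these random choices are uniform and independent.

\subsection{Throughput and Delay Guarantee}

\begin{theorem}
\label{thm:main}
Fix the physical parameters $\Phi,\eta,\gamma,\bar r,\sigma$. For every $\epsilon\in(0,1)$ there are constants $M_0$, $T$ and $C$, with $M_0$ bounded by a polynomial in $1/\epsilon$, for which the following holds. In every network of Section~\ref{sec:setting} with $M\ge M_0$ bands and any $K\ge1$, and for every $\lambda\in(1-\epsilon)\Lambda$, \alg{} has these guarantees:
\begin{enumerate}
\item[(i)] For every horizon $t\ge1$,
\[ \frac1t\sum_{t'=0}^{t-1}\Ex\,Q_{tot}(t')\le C\Big(H+\sum_h\lambda_h\Big). \]
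\item[(ii)] Each radio performs at most $C$ operations per slot in expectation, apart from $O(1)$ bookkeeping for each nonzero arrival. Control messages occupy at most a fraction $\epsilon$ of the slots of each frame.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}[Linear backlog is necessary]
\label{rem:lower}
Take $H\ge2M$ hops with disjoint endpoints, so close together that each band carries at most one link. Let all rates be $2$, and let arrivals be Bernoulli with mean $3M/(2H)$. Then $\lambda\in\frac34\Lambda$. Once a packet joins a queue of length less than one, that hop must be served before its length is less than one again. Under any scheduler, at most $Mt+H$ such arrivals occur in $t$ slots. Their expected number is $\frac{3M}{2H}\sum_{t'<t}\sum_h\Pr(q_h(t')<1)$. The long-run average backlog is therefore at least $H/3$.
\end{remark}

\begin{remark}[Why the ranges must depend on frequency]
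The assumption $\gamma>0$ supplies the slack in Lemma~\ref{lem:shift}, and our method fails without it. Let all ranges and rates be one. Place the tails of $H\gg M$ short hops evenly on a circle of diameter slightly more than one, with $H$ even and with the heads pointing outward. Only antipodal hops can share a band. Under uniform traffic, the $O(M)$ requests of a frame contain almost no antipodal pairs. Serving them within the frame then loses about half of the capacity.
\end{remark}

\subsection{Extensions}
\label{sec:ext}

{\bf Bounded clock offsets:} Suppose that the clocks run at the same rate and differ by at most $t_0\ge1$ slots. Group the slots into long slots of length $t_1=\lceil4t_0/\epsilon\rceil$. A radio transmits only in the middle $t_1-2t_0$ slots of a long slot, and listens throughout. Every transmission then falls within the same long slot on all clocks. Measure traffic in units of $t_1-2t_0$ packets. The long slots form an instance of our model with the same physical parameters and with arrival rates in $(1-\epsilon/2)\Lambda$. Theorem~\ref{thm:main} applies, with $C$ now depending on $t_0$ as well.

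{\bf Stepwise rates and hard cutoffs:} Suppose that rates lie in $\{0\}\cup[1,\bar r]$ and are merely nonincreasing within each fragment. A hop may then fall out of range in the middle of a fragment. Fix $\eta'\le\eta$ with $B\le\eta'$, and cut the fragments into parts of length between $\eta'$ and $3\eta'$. In each part, use the rate of its highest band throughout. These rates satisfy our assumptions with $\eta'$ in place of $\eta$. Theorem~\ref{thm:main} then holds relative to the capacity region for the reduced rates.

\section{Conclusion}

In planar frequency-agile networks with many bands that follow the path-loss law, linear backlog and constant work per radio are compatible with nearly full throughput. The dependence of range on frequency makes nearby links interchangeable, and the large number of bands lets small random samples stand in for the whole traffic. It remains open whether practical constants are possible. We have also not treated multi-hop traffic, unbounded clock offsets, or nodes without positions and shared randomness.

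\appendices
\section{Proof of Theorem~\ref{thm:main}}

We first reduce the theorem to a statement about one frame, and then prove that statement. Hops with $\lambda_h=0$ have no traffic and are ignored. Let $\xi$ be the set of requests of a frame. Hop $h$ issues $\nu_h=(1+\epsilon/2)\lambda_h/\theta$ requests on average, and
\begin{equation}
\label{eq:nu}
\theta\nu\in(1-\epsilon/2)\Lambda.
\end{equation}
A feasible schedule serves at most $K\bar r$ packets at a node, and its tails on one band are more than $\Phi^{-\gamma}$ apart. Together with~(\ref{eq:comb}) and~(\ref{eq:nu}), this gives
\begin{align}
\Ex\,\#\{\text{requests on a given radio}\}&\le\bar r/\theta,\label{eq:radio}\\
\Ex\,\#\{\text{requests of a given comb with tail in a given disc of radius }a\ge1\}&\le ca^2nm_0/\theta.\label{eq:disc}
\end{align}

\begin{lemma}[One frame]
\label{lem:frame}
If the constant $T$ is large enough, then for all fixed weights $w_h\ge0$,
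\[ \Ex\sum_{e\in\xi}w_e(1-Y_e)\le16\delta\sum_hw_h\nu_h. \]
The expectation includes the arrivals that generate $\xi$.
\end{lemma}

{\bf Proof of Part (i) of Theorem~\ref{thm:main}:}
Put $a_h=T\lambda_h$, so that $L\nu_h=(1+\epsilon/2)a_h\le2a_h$. Let $\mathcal F_k$ be generated by $A[i]$ and $S[i]$ for $i<k$. It determines $V(k)$, $N(k)$ and the weights used in frame $k+1$, and it is independent of $A[k]$. We drop the argument $k$ and write
\[ \loss_h=L\nu_h-\Ex\big[S_h[k]\mid\mathcal F_k\big]\in[0,2a_h]. \]
Lemma~\ref{lem:frame} gives
\begin{equation}
\label{eq:loss}
\sum_hw_h\loss_h\le32\delta\sum_hw_ha_h.
\end{equation}
The service $S_h[k]$ is at most $L$ times the number of requests, so
\[ \Ex\big[(A_h[k]-S_h[k])^2\mid\mathcal F_k\big]\le2La_h+5\,\Ex A_h[k]^2\le a_h(2L+5\sigma^2+5a_h). \]
For $\mathcal L(k)=\sum_hV_h(k)^2/a_h$ we obtain
\begin{equation}
\label{eq:drift}
\Ex\big[\mathcal L(k+1)-\mathcal L(k)\mid\mathcal F_k\big]\le-\epsilon\sum_hV_h+2\sum_h\frac{V_h\loss_h}{a_h}+\sum_h(2L+5\sigma^2+5a_h).
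\end{equation}

The weights estimate $V_h/a_h$, and we must account for the error. For $k=0$ all $V_h$ vanish, so let $k\ge1$. Since $V_h\le N_h$ and $w_h\le k$,
\[ \frac{V_h\loss_h}{a_h}\le2w_h\loss_h+2N_h\one\{N_h>2ka_h\},\qquad w_ha_h\le2V_h+ka_h\one\{N_h<ka_h/2\}. \]
The variable $N_h$ has mean $ka_h$ and variance at most $\sigma^2ka_h$. On the event $N_h>2ka_h$ we have $N_h\le2(N_h-ka_h)^2/(ka_h)$. This and Chebyshev's inequality give
\[ \Ex\big[N_h\one\{N_h>2ka_h\}\big]\le2\sigma^2,\qquad ka_h\Pr(N_h<ka_h/2)\le4\sigma^2. \]
Combining these bounds with~(\ref{eq:loss}),
\[ \Ex\sum_h\frac{V_h\loss_h}{a_h}\le128\delta\,\Ex\sum_hV_h+5\sigma^2H. \]
Substitute this in~(\ref{eq:drift}), use $256\delta\le\epsilon/2$, and sum over $k<k_1$. Since $\mathcal L(0)=0$ and $\mathcal L\ge0$, for every $k_1\ge1$ we have
\[ \frac1{k_1}\sum_{k<k_1}\Ex\sum_hV_h(k)\le\frac2\epsilon\sum_h\big(2L+15\sigma^2+5T\lambda_h\big). \]
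By induction, at most $V_h(k)$ packets from frames before $k$ remain at the end of frame $k$. During frame $k+1$ we thus have $q_h\le V_h(k)+A_h[k]+A_h[k+1]$, and during frame $0$ we have $q_h\le A_h[0]$. A horizon $t>T$ is covered by at most $2t/T$ frames. Part~(i) follows. \hfill$\blacksquare$

{\bf Proof of Part (ii) of Theorem~\ref{thm:main}:}
A hop with no arrivals in a frame needs no update. By~(\ref{eq:radio}), a radio handles a constant expected number of its own requests per frame. All other computation concerns at most $d$ requests and a constant number of coins, blocks and bands. In particular,~(\ref{eq:obj}) is a concave quadratic program of constant size, which can be solved by enumerating active constraints. The control phase takes at most $\delta T$ slots by the choice of $T$ at the end of this appendix. \hfill$\blacksquare$

\subsection{Moving Traffic Up in Frequency}

It remains to prove Lemma~\ref{lem:frame}. Let $\cK$ be the convex hull of the nonnegative integer vectors on the hops whose sum at each node is at most $K$. Like $\cT_b$, it is closed under decreasing coordinates toward zero.

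\begin{lemma}
\label{lem:shift}
For every $\lambda'\in\Lambda$ there are airtimes $\bar x_{h,b}\ge0$, supported on data blocks with $r_{h,b}>0$, such that
\[ \sum_br_{h,b}\bar x_{h,b}\ge(1-\delta)\lambda'_h,\qquad \Big(\sum_b\bar x_{h,b}\Big)_h\in\cK,\qquad z^b(\bar x)\in(1+\delta)m_b\cT_b. \]
\end{lemma}

\begin{proof}
By convexity it suffices to treat one feasible schedule. We give each of its links one unit of airtime within its own fragment $F$. The second condition then holds automatically.

A link on a band $j$ of block $i\le n-2$ receives its unit on the block $b$ numbered $i+2$. Every frequency in $b$ exceeds $f_j$ by at least $m_FB$. By~(\ref{eq:width}),
\[ R_j-R_b\ge\gamma\Phi^{-\gamma-1}\,\frac{\eta}{2n}=3s. \]
Endpoints of different links on band $j$ are more than $R_b+3s$ apart, and a pixel has diameter $\sqrt2s$. These links therefore have distinct types that do not conflict. The $m_b$ bands of block $i$ contribute a load in $m_b\cT_b$.

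At most $3m_F$ bands remain at the top of $F$. On each of them the tails are more than $\Phi^{-\gamma}$ apart. We can color its links greedily with $\chi=\chi(\Phi,\gamma)$ colors so that tails of one color are more than $4$ apart. Since $3s\le1$, a color class has distinct types that do not conflict in any block. Give each of these links airtime $1/(n-2)$ on every data block of $F$. This adds a load in $\frac{3\chi}{n-2}m_b\cT_b\subseteq\delta m_b\cT_b$.

In both cases, the top band of a receiving block is at most $3m_F$ bands above the original band, or is below it. By~(\ref{eq:rates}) and~(\ref{eq:width}), the rate is multiplied by at least $(1+3\Phi/n)^{-2}\ge1-\delta$.
\end{proof}

\subsection{Most Requests Fit}

Put $\zeta=2\sigma^2/L$. We take $T$ large enough that $\zeta\le\delta$. The next lemma says that $\xi$ behaves almost like a Poisson process. In it, a request is identified with its hop and marks.

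\begin{lemma}
\label{lem:sample}
Let $f\ge0$ be a function of a request. Let $\psi(e,\xi')\in[0,1]$ be a function of a request and a collection of requests. Then
\begin{align}
\Var\sum_{e\in\xi}f(e)&\le2\,\Ex\sum_{e\in\xi}f(e)^2,\label{eq:var}\\
\Ex\sum_{e\in\xi}f(e)\,\psi(e,\xi\setminus e)&\le\Big(\zeta+\max_e\Ex\,\psi(e,\xi)\Big)\,\Ex\sum_{e\in\xi}f(e).\label{eq:palm}
\end{align}
\end{lemma}

\begin{proof}
The Poisson parameter $\tilde\nu_h=(1+\epsilon/2)A_h[k]/L$ has mean $\nu_h$ and variance at most $\zeta\nu_h$. Let $e^*$ be a request of $h$ with fresh marks. Hop $h$ contributes $\nu_h\Ex f(e^*)^2+\Var(\tilde\nu_h)(\Ex f(e^*))^2$ to the variance. Hops are independent, so~(\ref{eq:var}) follows.

A Poisson variable $X$ with mean $v$ satisfies $\Ex[X\phi(X-1)]=v\,\Ex\phi(X)$ for every bounded $\phi$. Hence hop $h$ contributes $\Ex[\tilde\nu_hf(e^*)\psi(e^*,\xi)]$ to the left side of~(\ref{eq:palm}); this is the Mecke formula. Fix $e^*$, and let $\phi(v)$ be the mean of $\psi(e^*,\xi)$ when $\tilde\nu_h$ is set to $v$. Poisson laws with means $v$ and $v'$ are within $|v-v'|$ in total variation, so $\phi$ is $1$-Lipschitz. The covariance of $\tilde\nu_h$ and $\phi(\tilde\nu_h)$ is then at most $\Var\tilde\nu_h$. Thus $\Ex[\tilde\nu_h\phi(\tilde\nu_h)]\le\nu_h(\Ex\phi(\tilde\nu_h)+\zeta)$. Multiply by $f(e^*)$, average over the marks, and sum over $h$.
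\end{proof}

\begin{lemma}
\label{lem:fit}
There is a random vector $y^*$ in the matching polytope of $\Gamma$ with
\[ \Ex\,\Psi(y^*)\ge(1-6\delta)\sum_hw_h\nu_h. \]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shift} to $\theta\nu/(1-\epsilon/2)$. Scale the result by $(1-\epsilon/2)/(1-\delta)$, and decrease coordinates as needed. We obtain $\bar x$ with
\[ \sum_br_{h,b}\bar x_{h,b}=\theta\nu_h,\qquad\Big(\sum_b\bar x_{h,b}\Big)_h\in(1-4\delta)\cK,\qquad z^b(\bar x)\in(1-4\delta)m_b\cT_b. \]
For a request $e$ of hop $h$, put $u_{e,b}=\bar x_{h,b}/\nu_h$ and $u_e=\sum_bu_{e,b}$. Then $\sum_br_{e,b}u_{e,b}=\theta$, and so $u_e\le\theta$. These numbers are used only in the analysis.

For each pair of radios, let $\mu$ be the expected sum of $u_e$ over the requests on that pair. Then $\mu/(1-4\delta)$ is a convex combination of matchings of the radios. To see this, take an integer vector in $\cK$, and let each node independently assign its units to distinct radios uniformly at random. The result is a matching, and each unit lands on a uniform pair of radios.

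Call $e\in\xi$ {\em typical} if the following four conditions hold.
\begin{enumerate}
\item[(a)] It is inner.
\item[(b)] Each of its radios has at most $D$ requests, and at most $P_0$ requests of its comb have their tail in its cell.
\item[(c)] At each of its two radios, and on the pair of them, the sum of $u_{e'}$ exceeds its mean by at most $\delta^3$.
\item[(d)] For each block $b$ and type $\tau$, the load $z^b_\tau(u)$ of the inner requests of its cell and comb exceeds its mean, given the grid, by at most $\delta m'_b/N_0$.
\end{enumerate}
The vector of means in (d) is at most $z^b(\bar x)/G$. Since $m_b/G\le(1+\delta)m'_b$, it lies in $(1-3\delta)m'_b\cT_b$.

We bound the probability that a fixed request $e$, added to $\xi$, is not typical. Condition (a) fails with probability at most $8/\ell=\delta$. Condition (b) fails with probability at most $2\delta$, by~(\ref{eq:radio}), (\ref{eq:disc}) and Markov's inequality. In (c) and (d), the added request uses at most half of the allowed excess. By~(\ref{eq:var}), the three sums over $\xi$ in (c) have variance at most $2\theta$, and the loads in (d) have variance at most $2m'_b$. Chebyshev's inequality bounds the two failure probabilities by $24\theta/\delta^6=\delta$ and $8N_0^3/(\delta^2m_0)\le\delta$. Now apply~(\ref{eq:palm}) with $f(e)=w_e$, averaging over the grid. The typical requests have expected weight at least $(1-6\delta)\sum_hw_h\nu_h$.

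By (a) and (b), typical requests are edges of $\Gamma$. Let $y^*_e=u_e$ for typical $e$, and $y^*_e=0$ otherwise. By Edmonds' theorem~\cite{edmonds}, a nonnegative vector lies in the matching polytope if and only if its sum at each vertex is at most $1$ and its sum inside each odd vertex set $O$ is at most $(|O|-1)/2$.

By (c), the sum of $y^*$ at a radio is at most $1-4\delta+\delta^3\le1-\delta$. If $|O|\ge1/\delta$, the sum inside $O$ is therefore at most $(1-\delta)|O|/2\le(|O|-1)/2$. If $3\le|O|<1/\delta$, we use (c) on each pair of radios in $O$, together with the odd-set inequality for $\mu/(1-4\delta)$. The sum is at most
\[ (1-4\delta)\frac{|O|-1}2+\frac{|O|^2}2\,\delta^3\le\frac{|O|-1}2. \]
Thus $y^*$ is in the matching polytope.

Finally, consider a pool that contains a typical request. By (d), the load of its typical requests lies in $(1-3\delta)m'_b\cT_b+\delta m'_b\cT_b$. The restriction of $u$ to the typical requests is therefore a plan in every pool. It has no penalty at $y^*$, and it has $\varphi_e=1$ for each typical $e$. So $\Psi(y^*)$ is at least the weight of the typical requests.
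\end{proof}

\subsection{Most Radios Learn What They Need}

Call two distinct requests {\em neighbors} if they share a radio, or if they have the same comb and their tails are within distance $3$. Requests in contact are neighbors. Call $e$ {\em informed} if the following holds for $e'=e$ and for every neighbor $e'$ of $e$. At the end of the control phase, neither radio of $e'$ has fallen silent, and both know all requests within distance $\rho$ of $e'$ in the contact graph.

An informed request receives the same service as in the {\em ideal} execution, in which every radio knows all of $\xi$. Indeed, by locality, it and its neighbors act as in the ideal execution. Only a neighbor can use one of its radios or conflict with it, and the ideal schedule is feasible.

\begin{lemma}
\label{lem:control}
There are constants $d$ and $\zeta_0>0$ and a constant stage length, all independent of $T$, with the following property. If $\zeta\le\zeta_0$, the requests that are not informed have expected weight at most $4\delta\sum_hw_h\nu_h$.
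\end{lemma}

\begin{proof}
Balls in this proof are taken in the neighbor graph. By~(\ref{eq:radio}) and~(\ref{eq:disc}), a fixed request has at most a constant number $C_1$ of neighbors in $\xi$ on average. For an integer $d_0$, let $p_i$ be the maximum, over fixed $e$, of the probability that the ball of radius $i$ around $e$ in $\xi\cup\{e\}$ has more than $(d_0+1)^i$ requests. The ball of radius $i+1$ is covered by $e$ and the balls of radius $i$ in $\xi$ around the neighbors of $e$. Markov's inequality and~(\ref{eq:palm}), with $f$ the indicator of being a neighbor of $e$, give
\[ p_0=0,\qquad p_{i+1}\le C_1/d_0+C_1(p_i+\zeta). \]
Choose $d_0$ and $\zeta_0\le\delta$ so that $p_{5\rho+2}\le\delta$ whenever $\zeta\le\zeta_0$.

Call $e$ {\em uncrowded} if its ball of radius $5\rho+2$ has at most $d$ requests, and at most $dG$ requests have their tail within Euclidean distance $3\rho+5$ of its tail. Take $d\ge(d_0+1)^{5\rho+2}$ large enough that, by~(\ref{eq:disc}), the second condition fails for a fixed added request with probability at most $\delta$. By~(\ref{eq:palm}), the crowded requests have expected weight at most $3\delta\sum_hw_h\nu_h$.

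Now fix $\xi$ and an uncrowded $e$. Call the requests within distance $\rho+1$ of $e$, and their radios, {\em central}. After stage $i$, each request on a radio's list is within distance $2i$ of a request that uses this radio. This follows by induction, because a sender and its listener in stages $1,\dots,2\rho$ have requests that are equal or are neighbors. The lists of central radios thus stay inside the ball of radius $5\rho+2$, and no central radio falls silent.

In stage $0$, consider one message about a central request. In each slot, with at least a constant probability, the tail radio sends it while the head radio listens. A disturbing transmission is made for a request whose tail is within distance $2$ of the sender. There are at most $dG$ such requests. At most $d$ of them have the same head radio, and each of the others is assigned the same band with probability $1/G$. The conditional probability of a disturbance is at most $(d+d)/(4d)=1/2$.

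In a later stage, consider two radios within the range of band $g$ of each other, both used by central requests of comb $g$. Consider one message about the list of the first. In each slot, with at least a constant probability, both radios tune to $g$, the first sends this message, and the second listens. A disturbing radio belongs to a request within distance $\rho+2$ of $e$, so there are at most $2d$ of them. Again a disturbance has conditional probability at most $1/2$.

Each of these deliveries therefore succeeds in each slot with probability bounded below by a positive constant, whatever happened earlier. Their number is bounded by a constant. A constant stage length makes all of them succeed with probability at least $1-\delta$. In that case both radios of each central request know it after stage $0$. Every two further stages pass a description from both radios of a central request to both radios of each central request in contact with it. After stage $2\rho$, the request $e$ is informed.
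\end{proof}

\subsection{Proof of Lemma~\ref{lem:frame}}

None of the constants chosen so far depends on $T$. Choose $T$ so large that $\zeta\le\zeta_0$, that the control phase takes at most $\delta T$ slots, and that $\bar r/(\theta\sqrt T)\le\delta$.

Fix $\xi$ and the grid, and consider the ideal execution. For an edge $e$ of $\Gamma$, put
\[ v_e=\frac{y_e}{\max\{x_e,y_e\}}\cdot\frac1\theta\sum_br_{e,b}x_{e,b}, \]
with $v_e=0$ if $x_e=0$. Then
\[ \min\{1,v_e\}\ge\varphi_e(x)-\frac{\bar r}\theta|x_e-y_e|\ge\varphi_e(x)-\kappa(x_e-y_e)^2-\delta, \]
where the second step uses $2\sqrt{\kappa\delta}=\bar r/\theta$.

By Lemmas~\ref{lem:mix} and~\ref{lem:seat}, request $e$ receives at least $\theta((1-\delta)v_e-\delta)$ packets of service per data slot in expectation. There are between $(1-\delta)T$ and $T$ data slots. Their services are independent and lie in $[0,\bar r]$. The total service divided by $L$ thus has mean at least $(1-2\delta)v_e-\delta$ and standard deviation at most $\delta$. Its value $Y_e^{\rm id}$ after capping at one satisfies $\Ex Y_e^{\rm id}\ge\min\{1,v_e\}-4\delta$.

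Multiply by $w_e$ and sum over the edges of $\Gamma$, using $w_e\le W_P$ for $e\in P$. Lemma~\ref{lem:search} gives
\[ \sum_ew_e\,\Ex Y_e^{\rm id}\ge\Psi(y)-5\delta W\ge\Psi(y^*)-6\delta W. \]
Now average over $\xi$ and the grid. By Lemma~\ref{lem:fit} and $\Ex W\le\sum_hw_h\nu_h$, the ideal execution has
\[ \Ex\sum_ew_eY_e^{\rm id}\ge(1-12\delta)\sum_hw_h\nu_h. \]
The real execution gives every informed request its ideal service. By Lemma~\ref{lem:control}, it loses at most a further $4\delta\sum_hw_h\nu_h$. Since $\Ex\sum_{e\in\xi}w_e=\sum_hw_h\nu_h$, this proves Lemma~\ref{lem:frame} and completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{source} A. Chatterjee, S. Deb, K. Nagaraj, and V. Srinivasan, ``Low delay MAC scheduling for frequency-agile multi-radio wireless networks,'' arXiv:1302.4128, 2013.
\bibitem{stt} D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, ``Hardness of low delay network scheduling,'' {\em IEEE Trans. Inf. Theory}, vol. 57, 2011.
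\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' {\em IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{jw} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 18, 2010.
\bibitem{qcsma} J. Ni, B. Tan, and R. Srikant, ``Q-CSMA: Queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 20, 2012.
\bibitem{jungshah} K. Jung and D. Shah, ``Low delay scheduling in wireless network,'' in {\em Proc. IEEE ISIT}, 2007.
\bibitem{shahshin} D. Shah and J. Shin, ``Delay optimal queue-based CSMA,'' in {\em Proc. ACM SIGMETRICS}, 2010.
\bibitem{huanglin} P.-K. Huang and X. Lin, ``Improving the delay performance of CSMA algorithms: A virtual multi-channel approach,'' in {\em Proc. IEEE INFOCOM}, 2013.
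\bibitem{lee} D. Lee, D. Yun, J. Shin, Y. Yi, and S.-Y. Yun, ``Provable per-link delay-optimal CSMA for general wireless network topology,'' in {\em Proc. IEEE INFOCOM}, 2014.
\bibitem{linrasool} X. Lin and S. Rasool, ``Distributed and provably efficient algorithms for joint channel-assignment, scheduling and routing in multi-channel ad hoc wireless networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 17, 2009.
\bibitem{cheng} W. Cheng, X. Cheng, T. Znati, X. Lu, and Z. Lu, ``The complexity of channel scheduling in multi-radio multi-channel wireless networks,'' in {\em Proc. IEEE INFOCOM}, 2009.
\bibitem{wan} P.-J. Wan, Y. Cheng, Z. Wang, and F. Yao, ``Multiflows in multi-channel multi-radio multihop wireless networks,'' in {\em Proc. IEEE INFOCOM}, 2011.
\bibitem{ht} M. M. Halld\'orsson and T. Tonoyan, ``Effective wireless scheduling via hypergraph sketches,'' arXiv:1806.10964, 2018.
\bibitem{ji} B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, ``Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy,'' arXiv:1212.1638, 2012.
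\bibitem{hm} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' {\em J. ACM}, vol. 32, 1985.
\bibitem{fl} W. Fernandez de la Vega and G. S. Lueker, ``Bin packing can be solved within $1+\epsilon$ in linear time,'' {\em Combinatorica}, vol. 1, 1981.
\bibitem{ps} S. Pettie and P. Sanders, ``A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching,'' {\em Inf. Process. Lett.}, vol. 91, 2004.
\bibitem{no} H. N. Nguyen and K. Onak, ``Constant-time approximation algorithms via local improvements,'' in {\em Proc. IEEE FOCS}, 2008.
\bibitem{emr} G. Even, M. Medina, and D. Ron, ``Distributed maximum matching in bounded degree graphs,'' arXiv:1407.7882, 2014.
\bibitem{afk} S. Arora, A. Frieze, and H. Kaplan, ``A new rounding procedure for the assignment problem with applications to dense graph arrangement problems,'' {\em Math. Program.}, vol. 92, 2002.
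\bibitem{cvz} C. Chekuri, J. Vondr\'ak, and R. Zenklusen, ``Multi-budgeted matchings and matroid intersection via dependent rounding,'' in {\em Proc. ACM-SIAM SODA}, 2011.
\bibitem{ssch} P. Bahl, R. Chandra, and J. Dunagan, ``SSCH: Slotted seeded channel hopping for capacity improvement in IEEE 802.11 ad-hoc wireless networks,'' in {\em Proc. ACM MobiCom}, 2004.
\bibitem{edmonds} J. Edmonds, ``Maximum matching and a polyhedron with 0,1-vertices,'' {\em J. Res. Nat. Bur. Standards B}, vol. 69, 1965.
\end{thebibliography}

\end{document}
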